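# LOWER BOUNDS ON THE NUMBER OF INTERCHANGES NEEDED TO MAINTAIN A STRONG RANK-REVEALING QR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a nonsingular $n\times n$ matrix and $f>1$, the algorithm of Gu and Eisenstat passes through a strong rank-revealing QR factorization of every rank, with coefficients bounded by $f$, using at most $n\log_f\sqrt n$ column interchanges. It is shown that for each fixed $f$ there are matrices for which every such sequence of factorizations, however it is found, needs $\Omega\big(n(\log n/\log\log n)^{2/3}\big)$ interchanges. Thus no linear bound holds, and the known bound can be improved by at most a factor $(\log n)^{1/3+o(1)}$. For $1<f\le 8/7$ there are matrices that need $\Omega(n\min\{n,1/(f-1)\})$ interchanges. For the Gu–Eisenstat algorithm itself, the bound is attained to within a factor of 80 when $2\le f\le n/385$, whichever eligible pairs are interchanged. The examples are strongly graded, and arithmetic is assumed to be exact.

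**Key words.** rank-revealing factorization, column interchanges, dominant submatrix, lower bound

**AMS subject classifications.** 65F25, 15A23, 68Q17

## 1. Introduction.

Let $M\in\mathbf R^{n\times n}$ be nonsingular. Moving a set $S$ of $k$ columns to the front and triangularizing them gives

$$M\Pi=Q\begin{pmatrix}A_k&B_k\\&C_k\end{pmatrix},\tag{1}$$

with $Q$ orthogonal and $A_k$ of order $k$. The choice of $S$ has been studied since Businger and Golub [4]; see [5, 6, 11]. Gu and Eisenstat [9] call (1) a *strong* rank-revealing QR (RRQR) factorization when the singular values of $A_k$ and $C_k$ match those of $M$ up to polynomial factors and

$$\big|(A_k^{-1}B_k)_{i,j}\big|\le f\quad\text{for all }i,j,\tag{2}$$

with $f$ polynomially bounded. Such factorizations correspond to approximate local maxima of $\det A_k$ [7, 9]. Our lower bounds for general methods use only (2).

**1.1. Counting interchanges.** When the numerical rank is unknown, Algorithm 5 of [9], which we call the GE algorithm, raises $k$ one step at a time. After each step it restores the strong RRQR property by interchanging columns inside $S$ with columns outside. For $f>1$ it reaches $k=n$ after at most $n\log_f\sqrt n$ interchanges [9, §4.4]. Each can cost order $n^2$ operations, so the guarantee is $O(n^3)$ when $f$ is a power of $n$, but $O(n^3\log n)$ when $f$ is fixed.

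The closest earlier lower bound that we know is the extended Kahan matrix of [9, §6], on which the GE algorithm makes $n/3$ interchanges. Later bounds on the number of interchanges [3, 8, 12, 16] concern a single value of $k$. In that setting the logarithm can be avoided. For a $k\times n$ matrix of rank $k$, Osinsky and Kozyrev [16] give an initialization costing $O(nk^2\log\log k)$ operations, after which $O(k/\log f)$ interchanges suffice.

We ask whether $O(n)$ interchanges can carry a factorization through *all* ranks when $f$ is fixed. A *chain* is a sequence $\mathcal S=(S_0,\dots,S_n)$ of sets of columns with $|S_k|=k$, not necessarily nested. Its *cost* is

$$\operatorname{cost}(\mathcal S)=\sum_{k=1}^n|S_{k-1}\setminus S_k|.$$

An interchange removes one column from $S$, so a method that passes through $\mathcal S$ makes at least this many. Let $t_*(n,f)$ be the maximum, over nonsingular $M$, of the least cost of a chain whose sets all satisfy (2). The chain may be planned with full knowledge of $M$ and unlimited computation, and its interchanges need not increase $\det A_k$. By [9],

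$$t_*(n,f)\le n\log_f\sqrt n\qquad(f>1).\tag{3}$$

Woodruff and Zhou [17] prove lower bounds on a similar measure of change for low-rank approximation. There the rank is fixed and the matrix grows, whereas here the matrix is fixed.

**1.2. Lower bounds.** Our main result (Theorem 5.2) is that, for an absolute constant $c>0$ and all sufficiently large $n$,

$$t_*(n,f)\ge \frac{c\,n}{f^6}\left(\frac{\log n}{\log\log n}\right)^{2/3},\qquad 1\le f\le\log n.\tag{4}$$

So no method keeps the coefficients bounded with a bounded average number of interchanges per rank. For fixed $f$, a factor $(\log n)^{1/3+o(1)}$ remains between (3) and (4), and we do not close this gap.

The growth of (3) as $f\to1$ is also unavoidable, up to a factor $O(\log n)$. Theorem 3.2 gives

$$t_*(n,f)\ge\frac n{28}\min\Big\{n,\frac1{f-1}\Big\},\qquad n\ge4,\quad 1<f\le 8/7.\tag{5}$$

Finally, for the GE algorithm we determine the worst case up to a constant. When $2\le f\le n/385$, there is a matrix on which it makes at least $\frac1{80}n\log_f\sqrt n$ interchanges on the way to $k=n$, however it chooses among eligible pairs (Theorem 6.2).

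**1.3. Overview.** In §2 we reduce the problem to one about minors and introduce a block product. In §3 we construct matrices that force interchanges and prove (5). In §4 we show how to remove unknown column scalings, which would otherwise accumulate in repeated products. In §5 we prove (4), and in §6 we treat the GE algorithm. In §7 we discuss extensions and limitations.

**1.4. Notation.** We write $[k]=\{1,\dots,k\}$, and $S-x+y$ for $S$ with $x$ replaced by $y$. The vector of ones is $\mathbf 1$, and $\|X\|_{\max}$ is the largest absolute value of an element of $X$. Logarithms without a base are natural.

For a nonsingular matrix $W$ and a set $S$ of $k$ columns, let

$$\Delta_W(S)=|\det W_{[k],S}|,\qquad\Delta_W(\emptyset)=1.$$

We call $S$ a *basis* if $\Delta_W(S)>0$. Its *tableau* is $W_{[k],S}^{-1}W_{[k],S^c}$. By Cramer's rule, the element indexed by $x\in S$ and $y\notin S$ has absolute value $\Delta_W(S-x+y)/\Delta_W(S)$. We call this the *gain* of $(x,y)$. A basis is *$f$-dominant* if all its gains are at most $f$.

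For the factorization (1), $\gamma_y$ is the 2-norm of the column of $C_k$ belonging to $y\notin S$, and $1/\omega_x$ is the 2-norm of the row of $A_k^{-1}$ belonging to $x\in S$.

## 2. Graded matrices and block products.

As in Kahan's example [13], we scale the rows geometrically. The factorization at rank $k$ is then governed by the leading rows.

**Lemma 2.1.** *Let $W$ be nonsingular of order $n$, let $S$ be a basis of size $k<n$, and let $M=\operatorname{diag}(\varsigma,\varsigma^2,\dots,\varsigma^n)W$. As $\varsigma\to0^+$, the matrix $A_k^{-1}B_k$ tends to the tableau of $S$, and*

$$\gamma_y/\varsigma^{k+1}\to\Delta_W(S+y)/\Delta_W(S),\qquad\gamma_y/\omega_x\to0.$$

*Proof.* Column $y$ of $A_k^{-1}B_k$ is the vector $z$ minimizing $\|M_Sz-M_y\|_2$, and $\gamma_y$ is the minimum. Let $z^*$ be column $y$ of the tableau. The first $k$ components of $W_Sz^*-W_y$ vanish, and the next has absolute value $\mu=\Delta_W(S+y)/\Delta_W(S)$. Hence $\gamma_y\le\varsigma^{k+1}(\mu+O(\varsigma))$.

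The first $k$ components of $M_Sz-M_y$ now show that $z-z^*=O(\varsigma)$. The next component then gives $\gamma_y\ge\varsigma^{k+1}(\mu-O(\varsigma))$. Finally, $\omega_x\ge\sigma_{\min}(A_k)\ge\varsigma^k\sigma_{\min}(W_{[k],S})$. □

**Corollary 2.2.** *Let $W$ be nonsingular of order $N\le n$. If every chain of $f$-dominant sets for $W$ costs at least $C$, then $t_*(n,f)\ge\lfloor n/N\rfloor C$.*

*Proof.* A basis of $\operatorname{diag}(W,\dots,W,I)$ consists of some complete leading blocks and a basis of the next block. The gains within that block are unchanged. So the costs of the blocks add, and we may assume that $N=n$.

The nonsingular matrices for which a given $S$ is $f$-dominant form a relatively closed set. Indeed, a relation $W_{[k],S^c}=W_{[k],S}X$ with $\|X\|_{\max}\le f$ passes to limits, and it makes $W_{[k],S}$ nonsingular when the first $k$ rows are independent. We can therefore perturb $W$ so that every set is a basis and no new set is $f$-dominant. By Lemma 2.1, for small $\varsigma$ only $f$-dominant sets satisfy (2). □

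Let $G$ be nonsingular of order $p$, and let $W_1,\dots,W_p$ be nonsingular of order $N$. Define

$$W=G\circ(W_1,\dots,W_p)\equiv\operatorname{diag}(W_1,\dots,W_p)\,(G\otimes I_N).$$

This is $G\otimes W_1$ when the $W_j$ are equal. Its columns are pairs $(e,x)$, where $e$ is a column of $G$ and $x\in[N]$. Those with a given $x$ form *fiber* $x$, and we write $S^x=\{e:(e,x)\in S\}$. *Phase* $j$ is the range $(j-1)N\le k\le jN$.

**Lemma 2.3.** *Let $|S|$ lie in phase $j$. Then $\Delta_W(S)=0$ unless every $S^x$ has $j-1$ or $j$ elements. In that case, with $X=\{x:|S^x|=j\}$,*

$$\Delta_W(S)=|\det W_1\cdots\det W_{j-1}|\;\Delta_{W_j}(X)\prod_{x=1}^N\Delta_G(S^x).\tag{6}$$

*Thus a chain $\mathcal S$ of bases for $W$ induces in phase $j$ a chain $\mathcal X_j$ of bases for $W_j$, and*

$$\operatorname{cost}(\mathcal S)=\sum_{j=1}^p\operatorname{cost}(\mathcal X_j)+\sum_{k,x}\min\big\{|S^x_{k-1}\setminus S^x_k|,\ |S^x_k\setminus S^x_{k-1}|\big\}.\tag{7}$$

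*Proof.* Let $|S|=(j-1)N+i$, and apply the Cauchy–Binet formula to the product defining $W$. A nonzero minor of the first factor uses its first $j-1$ blocks and a set $X$ of $i$ columns of $W_j$. After a permutation, the matching submatrix of $G\otimes I_N$ is block diagonal. Its blocks are $G_{[j],S^x}$ for $x\in X$ and $G_{[j-1],S^x}$ for $x\notin X$. It is singular unless all these blocks are square, which proves (6).

For a step in phase $j$, the number $|S^x_{k-1}\setminus S^x_k|$ exceeds the minimum in (7) by one if $x$ leaves $X$, and equals it otherwise. This proves (7). □

## 3. Matrices that force interchanges.

Our examples use matrices of order $p=2w+m$ of the form

$$G=\begin{pmatrix}I_w&T_0&U\\0&-V^T&I_m\\I_w&0&0\end{pmatrix},\qquad U=(u_1,\dots,u_m),\quad V=(v_1,\dots,v_m).\tag{8}$$

Name the columns $a_1,\dots,a_w$, $b_1,\dots,b_w$, $g_1,\dots,g_m$, and put $T_t=T_0+\sum_{s\le t}u_sv_s^T$. Then $|\det G|=|\det T_m|$, which will always be nonzero. Row operations that preserve maximal minors bring the first $w+t$ rows to the form

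$$\begin{pmatrix}I_w&T_t&0&(u_{t+1},\dots,u_m)\\0&-(v_1,\dots,v_t)^T&I_t&0\end{pmatrix}.\tag{9}$$

For $Z\subseteq[w]$ let

$$S(Z,t)=\{a_i:i\notin Z\}\cup\{b_i:i\in Z\}\cup\{g_1,\dots,g_t\}.$$

By (9), $\Delta_G(S(Z,t))=|\det(T_t)_{Z,Z}|$. Thus $T_t$ determines which of $a_i$ and $b_i$ is preferred at rank $w+t$.

**Lemma 3.1.** *Let $0\le t\le m$. Suppose that $F\|v_s\|_1<1$ for all $s$, and that*

$$F\Big(\sum_{j\ne i}|(T_t)_{i,j}|+\operatorname{rank}(U)\,\|U\|_{\max}\Big)<1\quad\text{for all }i.$$

*Then every $F$-dominant set of size $w+t$ is of the form $S(Z,t)$.*

*Proof.* Let $S$ be such a set. For any row $r$ of (9), $r_{S^c}$ is $r_S$ times the tableau. Hence

$$|r_y|\le F\sum_{x\in S}|r_x|\qquad(y\notin S).$$

Row $w+s$ shows that $g_s\in S$ for $s\le t$. By linear independence, $S$ contains at most $\operatorname{rank}(U)$ of the columns $g_s$ with $s>t$. Row $i$ then shows that $S$ contains $a_i$ or $b_i$. This accounts for all $w+t$ elements. □

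**Theorem 3.2.** *If $w$ is an integer with $1\le w<n/2$, and $1\le f\le1+1/(7w)$, then $t_*(n,f)\ge w(n-2w)$.*

*Proof.* Take $m=n-2w$ and

$$T_0=I-\frac{\mathbf 1\mathbf 1^T}{6w},\qquad u_t=\tfrac12\mathbf 1,\qquad v_t=(-1)^{t-1}\frac2{3w}\mathbf 1.$$

Then $T_t=I-(-1)^t\mathbf 1\mathbf 1^T/(6w)$, and Lemma 3.1 applies with $F=f<3/2$. Moreover,

$$\Delta_G(S(Z,t))=1-(-1)^t|Z|/(6w).$$

For consecutive values of $|Z|$, the larger of these numbers is more than $1+1/(7w)$ times the smaller. An $f$-dominant set therefore has $Z=\emptyset$ for even $t$ and $Z=[w]$ for odd $t$. Each of the $m$ steps costs $w$, and Corollary 2.2 applies. □

Taking $w=\lfloor\min\{n/4,\,1/(7(f-1))\}\rfloor$ gives (5).

For (4) we need a matrix with a further property: the factor by which $g_t$ changes the minor must depend very weakly on $Z$. Like the extended Kahan matrix [9], it uses a Hadamard matrix to build a large diagonal out of small elements.

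**Lemma 3.3.** *Let $F\ge4$ be an integer, let $w$ be a power of 2, and put $m_0=128F^3w^2$ and $m=w^2m_0$. There is a nonsingular matrix (8) with the following properties.*

(a) *For $0\le t\le m$, every $F$-dominant set of size $w+t$ is of the form $S(Z,t)$. If $t=im_0$, then $Z=\emptyset$ for even $i$ and $Z=[w]$ for odd $i$.*

(b) *Every $S(Z,t)$ is a basis. For $1\le t\le m$, the function*

$$\pi_t(Z)=\log\frac{\Delta_G(S(Z,t))}{\Delta_G(S(Z,t-1))}$$

*satisfies $|\pi_t(Z)|\le1$ and $|\pi_t(Z)-\pi_t(Z')|\le|Z\triangle Z'|/w^2$.*

*Proof.* Let $\chi_1,\dots,\chi_w\in\{\pm1\}^w$ be the columns of a Hadamard matrix, so that $\sum_i\chi_i\chi_i^T=wI$. Extend this sequence periodically. With $\eta=1/(8F)$, take

$$T_0=\frac1{2F}I,\qquad u_t=\frac\eta w\chi_t,\qquad v_t=(-1)^{\lceil t/m_0\rceil-1}u_t.$$

Each complete pass through the $\chi_i$ adds $\pm(\eta^2/w)I$ to $T_t$, and $m_0/w$ passes of one sign add $\pm2FI$. Thus $T_{im_0}$ alternates between $I/(2F)$ and $(2F+1/(2F))I$. For general $t$,

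$$T_t=\tau I+E,\qquad\tau\ge\frac1{2F},\qquad E=E^T,\qquad\|E\|_{\max}\le\frac{\eta^2}w,$$

where $E$ comes from the incomplete pass. Since $F(\eta^2+\eta)<1$, Lemma 3.1 applies. At $t=im_0$, any $Z$ other than the one stated has a gain of at least $2F$. This proves (a).

Since $\|E\|_\infty\le\eta^2\le1/(4F)$, every principal submatrix of $T_t$ is positive definite, and its inverse has $\infty$-norm at most $4F$. Write $T=T_{t-1}$ and $u=u_t$. Then $\pi_t(Z)=\log(1\pm q(Z))$, where

$$0\le q(Z)=u_Z^TT_{Z,Z}^{-1}u_Z\le4F\eta^2/w\le\tfrac12.$$

For $i\notin Z$, block elimination gives

$$q(Z+i)-q(Z)=\big(u_{\{i\}}-T_{i,Z}T_{Z,Z}^{-1}u_Z\big)^2\,\big(T_{Z+i,Z+i}^{-1}\big)_{i,i}.$$

Here $|T_{i,Z}T_{Z,Z}^{-1}u_Z|\le4F\eta^3/w\le\eta/w$. So the difference lies between $0$ and $4F(2\eta/w)^2=1/(4Fw^2)$. The functions $\log(1\pm q)$ have Lipschitz constant at most 2 on $[0,\frac12]$, and $\pi_t(\emptyset)=0$. This proves (b). □

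## 4. Removing unknown scalings.

By (7), the costs in a product add, so we would like to take many Kronecker factors of the matrix in Lemma 3.3. The difficulty is that the induced chains need not be $f$-dominant. By (6), the sets chosen in the fibers rescale the columns of the inner matrix, and a chain can choose these scalings to avoid interchanges. We now construct a product that sorts the scalings into groups of nearly equal size. A scaling common to a whole group does not affect its gains.

Let $\alpha_x\in[-\infty,\infty)$ and $\beta_x\in(-\infty,\infty]$, with $\alpha_x\le\beta_x$. A chain of bases *obeys* $(\alpha,\beta)$ if, in each of its sets, the gain of every pair $(x,y)$ is at most $\exp(\beta_x-\alpha_y)$.

For $h\ge0$, a chain of bases for a matrix of order $N$ is an *$(h,\delta)$-chain* if there is one set of at most $\delta N$ *exceptional* columns such that every gain involving no exceptional column is at most $\exp(h)$.

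**4.1. Comparisons.** To *split* a vector $z$ along a perfect matching of its indices is to form the vectors $z^{\max}$ and $z^{\min}$ of the larger and the smaller element of each pair. Let

$$K=\begin{pmatrix}1&1\\0&1\end{pmatrix},$$

and label the columns of $K\circ(W_1,W_2)$ so that its fibers are the pairs of the matching.

**Lemma 4.1.** *If a chain for $K\circ(W_1,W_2)$ obeys $(\alpha,\beta)$, then $\mathcal X_1$ obeys $(\alpha^{\max},\beta^{\max})$ and $\mathcal X_2$ obeys $(\alpha^{\min},\beta^{\min})$.*

*Proof.* Every value of $\Delta_K$ is 1. By (6), the gain of $(x,y)$ in $X$ equals the gain of removing any selected column of fiber $x$ and adding any unselected column of fiber $y$. In phase 1, remove the only selected column of fiber $x$ and add the column of fiber $y$ with the larger $\alpha$. In phase 2, remove the column of fiber $x$ with the smaller $\beta$ and add the only unselected column of fiber $y$. □

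Repeated splitting is the tournament that Leighton and Plaxton [14] analyze for random inputs. It is also the polarization process of Arıkan [2] for erasures, for which the potential

$$\psi(\rho)=\sqrt{\rho(1-\rho)}$$

is a standard tool; see [10]. We need a statement for every input, so we compare along the edges of an expander, as Ajtai, Komlós, and Szemerédi do [1].

For every even $N'$ there is a union of four perfect matchings $\mathcal M_1,\dots,\mathcal M_4$ of $[N']$, with multiple edges allowed, whose second largest adjacency eigenvalue is at most $2\sqrt3$ [15]. Its Laplacian has spectral gap at least $4-2\sqrt3>\frac12$. Hence a 0–1 vector with mean $\mu$ *cuts*, that is, differs at the ends of, at least $\frac12\mu(1-\mu)N'$ edges.

A *round* turns a vector of length $4N'$ into eight vectors of length $N'/2$. First split along a fixed matching. Next split both results along one common fixed matching. This gives $y^1,\dots,y^4$, where $y^1$ consists of maxima of four elements and so dominates the others componentwise. Finally split $y^j$ along $\mathcal M_j$.

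**Lemma 4.2.** *Let $c_0=1-1/40800$. If a round turns a 0–1 vector with mean $\rho$ into vectors with means $\rho_1,\dots,\rho_8$, then*

$$\frac18\sum_{i=1}^8\psi(\rho_i)\le c_0\,\psi(\rho).$$

*Proof.* We may assume that $0<\rho<1$. The $\rho_i$ average to $\rho$. Put $D=\max_i|\rho_i-\rho|$.

The mean of each $y^j$ is within $D$ of $\rho$. Since $y^1\ge y^j$, these two vectors differ in at most $2DN'$ places. The number of edges of $\mathcal M_j$ cut by $y^j$ is $N'/2$ times a difference of two of the $\rho_i$, so it is at most $DN'$. Hence $y^1$ cuts at most $3DN'$ edges of each matching. Its mean $\mu$ therefore satisfies $\mu(1-\mu)\le24D$, and so $\psi(\rho)^2\le25D$.

Let $\lambda(x)=x(1-\rho)+\rho(1-x)$. For $0\le x\le1$,

$$\frac{\lambda(x)}{2\psi(\rho)}-\psi(x)=\frac{\big(\sqrt{x(1-\rho)}-\sqrt{\rho(1-x)}\big)^2}{2\psi(\rho)}\ge\frac{(x-\rho)^2}{4\psi(\rho)\lambda(x)}.$$

When $|x-\rho|=D$ we have $\lambda(x)\le2\psi(\rho)^2+D\le51D$. The right-hand side is then at least $D/(204\psi(\rho))\ge\psi(\rho)/5100$. Now average over $x=\rho_1,\dots,\rho_8$. Since $\lambda$ is affine, $\lambda(x)/(2\psi(\rho))$ averages to $\psi(\rho)$. □

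**4.2. From scaled chains to unscaled ones.** Performing $d$ successive rounds gives a binary tree of splits with $8^d$ leaves. Put a copy of a nonsingular matrix $W$ at each leaf. At each other node form $K\circ(W_1,W_2)$ from the matrices at its max and min children, using the matching of that node. Let $\mathcal P_d(W)$ be the matrix at the root.

**Lemma 4.3.** *Let $0<\delta<1$ and $c_1,c_2\ge0$, and let $\Lambda$ and $1/\varepsilon$ be positive integers. Suppose that $W$ has order $N_W$ and that, for every $h\ge0$, every $(h,\delta)$-chain for $W$ costs at least $N_W(c_1-c_2h)$.*

*Let $N=8^dN_W$, and let a chain for $\mathcal P_d(W)$ obey $(\alpha,\beta)$. Assume that $(\alpha_x,\beta_x)=(-\infty,\infty)$ for at most $\delta'N$ indices, and that $-\Lambda\le\alpha_x\le\beta_x\le\Lambda$ for the rest. Let $N\bar h$ be the sum of $\beta_x-\alpha_x$ over the rest. Then the chain costs at least*

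$$N\big(c_1(1-\nu)-c_2(\bar h+\zeta)\big),$$

*where*

$$\nu=4\delta'+\frac{3\Lambda c_0^d}{\varepsilon\delta},\qquad\zeta=2\varepsilon+2\Lambda(\delta+\delta').$$

*Proof.* Round the finite $\alpha_x$ down and the finite $\beta_x$ up to multiples of $\varepsilon$. The chain still obeys $(\alpha,\beta)$. By Lemma 4.1, it induces at leaf $i$ a chain for $W$ obeying the vectors $\alpha^i\le\beta^i$ produced by the splits. By (7), its cost is at least the sum of the costs at the leaves. We use repeatedly that splitting only rearranges elements, and that it commutes with nondecreasing functions applied componentwise.

Choose medians $\alpha^i_*$ and $\beta^i_*$ among the elements of $\alpha^i$ and $\beta^i$. Let $\delta_i$ be the fraction of indices at which $\alpha^i$ or $\beta^i$ differs from its median. There are at most $2\Lambda/\varepsilon+1\le3\Lambda/\varepsilon$ gaps between consecutive values of $\alpha$. Thresholding in a gap turns $\alpha$ into a 0–1 vector. If its image at leaf $i$ has mean $\rho_i$, then Lemma 4.2 gives

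$$8^{-d}\sum_i\min\{\rho_i,1-\rho_i\}\le8^{-d}\sum_i\psi(\rho_i)\le c_0^d/2.$$

The elements of $\alpha^i$ above the median make up at most half of $\alpha^i$, and so do those below it. Each of these two classes, if nonempty, is one side of a gap. Summing over the gaps, and doing the same for $\beta$, shows that the average of the $\delta_i$ is at most $3\Lambda c_0^d/\varepsilon$.

Call leaf $i$ *good* if $\delta_i\le\delta$ and both medians are finite. An infinite median requires at least half of the elements to be infinite. For each of $\alpha$ and $\beta$, this happens at a fraction at most $2\delta'$ of the leaves. By Markov's inequality, a fraction at least $1-\nu$ of the leaves is good. At a good leaf we have an $(h_i,\delta)$-chain with $h_i=\beta^i_*-\alpha^i_*\in[0,2\Lambda]$.

It remains to bound the $h_i$. Replace $\pm\infty$ by $\pm\Lambda$, and let $\mu_i\ge0$ be the mean of $\beta^i-\alpha^i$ after this replacement. The average of the $\mu_i$ equals the corresponding mean at the root, which is at most $\bar h+2\varepsilon+2\Lambda\delta'$. At a good leaf $\mu_i\ge(1-\delta)h_i\ge h_i-2\Lambda\delta$. Therefore

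$$8^{-d}\sum_{i\text{ good}}h_i\le\bar h+\zeta.$$

Summing $N_W(c_1-c_2h_i)$ over the good leaves proves the lemma. □

## 5. A superlinear lower bound.

We now alternate the two constructions. Lemma 4.3 removes scalings that stay fixed during a phase. A chain can still vary a scaling within a phase, but by Lemma 3.3(b) this costs more interchanges than it saves.

Let $f\ge2$ be an integer and let $w$ be a power of 2. Put $F=f^2$ and $h_0=\log F>1$. Let $G$ be the matrix of Lemma 3.3, of order $p=2w+m$ with $m=128F^3w^4$. Set

$$L=w^3,\quad r=\frac{w^3}p,\quad\Lambda=\lceil h_0\rceil+1,\quad\varepsilon=\frac1{16L},\quad\delta'=\frac1{128L},\quad\delta=\frac{\delta'}p.$$

Let $d$ be the least positive integer with $3\Lambda c_0^d/(\varepsilon\delta)\le1/(8L)$. Then $d=O(\log(wf))$. Since $\Lambda\le3h_0$, the quantities in Lemma 4.3 satisfy

$$\nu\le\frac5{32L},\qquad\zeta\le\frac{7h_0}{32L},\qquad\text{and also}\qquad\frac{2w}p\le\frac1{32L}.\tag{10}$$

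Define

$$W^{(0)}=(1),\qquad W^{(\ell+1)}=G\otimes\mathcal P_d(W^{(\ell)}).$$

The order of $W^{(\ell)}$ is $N_\ell=(8^dp)^\ell$.

**Lemma 5.1.** *For $0\le\ell\le L$ and $h\ge0$, every $(h,\delta)$-chain for $W^{(\ell)}$ costs at least*

$$N_\ell\,\frac r2\Big(\ell-\frac{Lh}{h_0}\Big).$$

*Proof.* The case $\ell=0$ is trivial. Assume the result for some $\ell<L$, and put

$$c_1=\frac{r\ell}2,\qquad c_2=\frac{rL}{2h_0},\qquad N=8^dN_\ell.$$

Let $\mathcal S$ be an $(h,\delta)$-chain for $W^{(\ell+1)}$. We may assume that $h<h_0$, since otherwise the bound is not positive.

Call a fiber *clean* if it has no exceptional column. At most $\delta pN=\delta'N$ fibers are not clean. By (6), an interchange within a fiber has the same gain as in $G$. So in a clean fiber $S_k^x$ is always $F$-dominant for $G$. By Lemma 3.3(a), during phase $w+t$, $1\le t\le m$, it equals $S(Z_k^x,t-1)$ or $S(Z_k^x,t)$ for some set $Z_k^x$.

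For clean $x$, let $\phi_{t,x}$ be the sum of $|Z^x_{k-1}\triangle Z^x_k|$ over the steps of phase $w+t$. At $k=(w+im_0)N$ the set $Z_k^x$ is alternately $\emptyset$ and $[w]$, for $i=0,\dots,w^2$. Hence $\sum_t\phi_{t,x}\ge w^3$, and

$$\phi\equiv\frac1{pN}\sum_{t=1}^m\sum_{x\text{ clean}}\phi_{t,x}\ge(1-\delta')r.\tag{11}$$

Each element of $Z^x_{k-1}\triangle Z^x_k$ contributes a column to both set differences in (7). Thus the second sum in (7) is at least $pN\phi$.

Next fix $t$. For clean $x$ define

$$\alpha_x=\min_k\pi_t(Z_k^x),\qquad\beta_x=h+\max_k\pi_t(Z_k^x),$$

where $k$ ranges over phase $w+t$. For the other fibers put $(\alpha_x,\beta_x)=(-\infty,\infty)$.

We claim that $\mathcal X_{w+t}$ obeys $(\alpha,\beta)$. Let $S_k$ induce $X$, and let $x\in X$ and $y\notin X$ be clean. By (6), replacing $(g_t,x)$ by $(g_t,y)$ in $S_k$ has the gain of $(x,y)$ in $X$ multiplied by

$$\exp\big(\pi_t(Z_k^y)-\pi_t(Z_k^x)\big).$$

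This product is at most $\exp(h)$, which proves the claim.

By Lemma 3.3(b), the finite weights lie in $[-\Lambda,\Lambda]$ and satisfy $\beta_x-\alpha_x\le h+\phi_{t,x}/w^2$. Apply Lemma 4.3 to each of the $m$ chains $\mathcal X_{w+t}$ and substitute into (7). Since $m\le p$, we get

$$\frac{\operatorname{cost}(\mathcal S)}{pN}\ge\Big(1-\frac{c_2}{w^2}\Big)\phi+\frac mp\,c_1(1-\nu)-c_2(h+\zeta).\tag{12}$$

Now $c_2/w^2=w^4/(2h_0p)\le1/256$. By (11), the first term in (12) is at least $3r/4$. By (10) and $c_1\le rL/2$, the remaining terms total at least

$$c_1-c_2h-\frac{rL}2\Big(\frac{2w}p+\nu+\frac\zeta{h_0}\Big)\ge c_1-c_2h-\frac{13r}{64}.$$

Hence (12) is at least $c_1+r/2-c_2h$, which is the assertion for $\ell+1$. □

**Theorem 5.2.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le f\le\log n$,*

$$t_*(n,f)\ge\frac{c\,n}{f^6}\left(\frac{\log n}{\log\log n}\right)^{2/3}.$$

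*Proof.* The function $t_*(n,f)$ is nonincreasing in $f$. At the price of a factor $2^6$ in $c$, we may therefore assume that $f$ is an integer with $2\le f\le2\log n$.

A chain of $f$-dominant sets for $W^{(L)}$ is an $(h_0/2,\delta)$-chain. By Lemma 5.1 and $p\le130f^6w^4$, it costs at least

$$\frac{N_LrL}4=\frac{N_Lw^6}{4p}\ge\frac{N_Lw^2}{520f^6}.$$

Also $\log N_L=L\log(8^dp)\le Cw^3\log(wf)$ for an absolute constant $C\ge1$. Choose $w$ to be the largest power of 2 with

$$w^3\le\frac{\log n}{3C\log\log n}.$$

For large $n$ such a $w$ exists and $\log(wf)\le3\log\log n$, so that $N_L\le n$. Corollary 2.2 gives $t_*(n,f)\ge nw^2/(1040f^6)$. □

## 6. The worst case of the GE algorithm.

The GE algorithm raises $k$ by appending a column with the largest $\gamma_y$. Then, as long as some pair $(x,y)$ has $|(A_k^{-1}B_k)_{x,y}|>f$ or $\gamma_y/\omega_x>f$, it interchanges such a pair. We take its stopping tolerance to be at most $\sigma_{\min}(M)$, so that it runs to $k=n$. Because it acts only at a known threshold, we can make the scalings of §4 arbitrarily small, and no sorting is needed.

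Fix $f>1$. For $\theta>1$, a *$\theta$-run* for $W$ is a finite sequence of bases, starting at $\emptyset$, in which each arises from its predecessor $S$ by one of two moves:

1. an interchange with gain greater than $f/\theta$;
2. an insertion of a column $y$, where $S$ is $\theta f$-dominant and $\theta\Delta_W(S+y)\ge\max_{y'\notin S}\Delta_W(S+y')$.

The run is *complete* if it ends with all columns. Given $W$ and $\theta$, Lemma 2.1 and induction on the moves show that, for small $\varsigma$, every execution of the GE algorithm on the graded matrix is a complete $\theta$-run.

**Lemma 6.1.** *Let $w$ be the least power of 2 with $w\ge64f$, let $p=3w+1$, and let $\kappa=\min\{f,2\}^{1/2}$. For each $\ell\ge0$ there are a nonsingular matrix $Y_\ell$ of order $p^\ell$ and a number $\theta_\ell>1$ such that*

(a) *every basis in a $\theta_\ell$-run for $Y_\ell$ has all gains less than $\kappa f$;*

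(b) *every complete $\theta_\ell$-run for $Y_\ell$ has at least $\ell wp^{\ell-1}$ interchanges.*

*Proof.* Take $Y_0=(1)$ and any $\theta_0>1$. Given $Y_\ell$ and $\theta_\ell$, we construct $Y_{\ell+1}$ with $\theta_{\ell+1}=\theta$ sufficiently close to 1. Below, $o(1)$ refers to $\theta\to1$ with $f$ and $Y_\ell$ fixed. Only finitely many sets are involved, so these estimates are uniform.

Put $\tau=f/\theta$ and $\xi=2(\theta f-\tau)=o(1)$. With $\chi_t$ as in Lemma 3.3, define $G$ by (8), where $m=w+1$, $T_0=0$, and

$$u_t=\frac{\chi_t}8,\quad v_t=\frac{8\tau\chi_t}w\quad(t\le w),\qquad u_m=v_m=\sqrt\xi\,\mathbf 1.$$

All elements of $U$ and $V$ are at most $1/8$ in absolute value. We have $\|T_t\|_{\max}\le\tau$ for $t\le w$, and

$$T_w=\tau I,\qquad T_m=\tau I+\xi\mathbf 1\mathbf 1^T.$$

For each $j\in[p]$, the following table specifies a column $e_j$ and sets $R$ of size $j-1$. We call $R$ and $R+e_j$ *standard* for phase $j$.

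| Phase $j$ | $e_j$ | $R$ |
|---|---|---|
| $i$, $\ 1\le i\le w$ | $a_i$ | $\{a_1,\dots,a_{i-1}\}$ |
| $w+t$, $\ 1\le t\le w$ | $g_t$ | $S(\emptyset,t-1)$ |
| $2w+1$ | $g_m$ | $S(Z,w)$, any $Z$ |
| $2w+1+i$, $\ 1\le i\le w$ | $a_i$ | $S([w],m)\cup\{a_1,\dots,a_{i-1}\}$ |

The tableaux for the first two lines can be read from (8) and (9). In absolute value, the tableau of $S(Z,w)$ has $\tau$ at $(a_i,b_i)$ for $i\notin Z$, and $1/\tau$ at $(b_i,a_i)$ for $i\in Z$. Its column $g_m$ is $o(1)$, and its other elements are at most $1/8$. Up to $o(1)$, the tableau of $S(Z,m)$ is obtained from it by deleting column $g_m$ and adding a zero row. In the last line, each added $a_i$ deletes a column of the tableau and adds a zero row. Finally,

$$\Delta_G(S(Z,m))=\tau^{|Z|}(1+\xi|Z|/\tau),$$

so replacing $a_i$ by $b_i$ in $S(Z,m)$ has gain $\tau+\xi(1-o(1))$. Call such an interchange a *flip*. Since $\theta f=\tau+\xi/2$ and $\kappa^{-2}=\max\{1/f,1/2\}$, we have three facts.

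(i) Flips have gains in $(\theta f,\kappa f)$. All other gains of standard sets are at most $\tau$.

(ii) Row $e_j$ of the tableau of $R+e_j$ and column $e_j$ of the tableau of $R$ have elements at most $\kappa^{-2}+o(1)$ in absolute value.

(iii) For a given $j$, the ratio $\Delta_G(R+e_j)/\Delta_G(R)$ is independent of $R$ up to a factor $1+o(1)$.

Let $Y_{\ell+1}=G\otimes Y_\ell$ and $N=p^\ell$, and consider a $\theta$-run. Assign a move to phase $j$ if it produces a set whose size lies in $((j-1)N,jN]$. We show by induction on the moves that in phase $j$ all the $S^x$ are standard, and that the induced sets $X$, with consecutive repetitions omitted, form a $\theta_\ell$-run for $Y_\ell$.

A phase begins with an insertion, and hence from a $\theta f$-dominant set. By (i), every fiber has $Z=[w]$ when phase $2w+1$ ends. The table then shows that each phase begins with standard sets in all fibers and with $X=\emptyset$.

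Write $S^x=R^x+e_j$ for $x\in X$ and $S^x=R^x$ otherwise. By (i), an allowed interchange within a fiber is a flip, which keeps $S^x$ standard and $X$ unchanged. By Lemma 2.3, any other interchange with positive gain removes some $(e,x)$ with $x\in X$ and adds some $(e',y)$ with $y\notin X$. Its gain is

$$\frac{\Delta_{Y_\ell}(X-x+y)}{\Delta_{Y_\ell}(X)}\cdot\frac{\Delta_G(R^x+e_j-e)}{\Delta_G(R^x+e_j)}\cdot\frac{\Delta_G(R^y+e')}{\Delta_G(R^y)}.\tag{13}$$

The first factor is less than $\kappa f$, by (a) for $Y_\ell$. If $e=e'=e_j$, the other two have product $1+o(1)$, by (iii). Otherwise their product is at most $\kappa^{-2}+o(1)$, by (ii) and (iii), and the gain is at most $f/\kappa+o(1)<f/\theta$. So an allowed interchange has $e=e'=e_j$. It keeps the fibers standard and changes $X$ with gain greater than $f/\theta_\ell$.

An insertion adds some $(e',y)$ with $y\notin X$, and it multiplies the minor by

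$$\frac{\Delta_{Y_\ell}(X+y)}{\Delta_{Y_\ell}(X)}\cdot\frac{\Delta_G(R^y+e')}{\Delta_G(R^y)}.$$

By (ii), an allowed insertion has $e'=e_j$. By (iii), $y$ maximizes $\Delta_{Y_\ell}(X+y)$ up to a factor $1+o(1)$. By (13), $X$ is $(1+o(1))f$-dominant. So the insertion of $y$ is allowed in a $\theta_\ell$-run. This completes the induction on the moves.

Assertion (a) now follows from (i) and (13), because the first factor in (13) takes finitely many values, all less than $\kappa f$. A complete run contains $wN$ flips and induces $p$ complete runs for $Y_\ell$. It therefore has at least $wp^\ell+p\cdot\ell wp^{\ell-1}$ interchanges, which is (b). □

**Theorem 6.2.** *Let $f>1$ and $n\ge385f$. There is a nonsingular $M\in\mathbf R^{n\times n}$ on which the GE algorithm, run to $k=n$ with any choice of eligible pairs and any breaking of ties, makes at least*

$$\frac{n\log n}{16\log(385f)}$$

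*interchanges. For $f\ge2$ this is at least $\frac1{80}n\log_f\sqrt n$.*

*Proof.* In Lemma 6.1 we have $p<385f$ and $w/p\ge1/4$. Let $\ell=\lfloor\log_pn\rfloor\ge\frac12\log_pn$. Form $W=\operatorname{diag}(Y_\ell,\dots,Y_\ell,I)$ of order $n$, with $\lfloor n/p^\ell\rfloor\ge n/(2p^\ell)$ copies of $Y_\ell$. A complete $\theta_\ell$-run for $W$ consists of complete runs for the successive blocks. It therefore has at least $n\ell w/(2p)\ge\frac1{16}n\log_pn$ interchanges. Grading $W$ as in Lemma 2.1 gives $M$. The last assertion follows from $\log(385f)\le10\log f$ for $f\ge2$. □

*Remark 1.* Place $W$ between two identity blocks of the same order before grading. Then all the interchanges occur in the middle third of the ranks, where the formulas of [9, §4.3] take order $n^2$ operations each. For fixed $f>1$, the worst-case operation count of that implementation is therefore $\Theta(n^3\log n)$.

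## 7. Some extensions.

The lower bounds extend to matrices with more rows than columns by appending zero rows. Theorems 3.2 and 5.2 also cover methods that lower $k$ from $n$ to 0 while keeping (2), since a chain needs the same number of interchanges in either direction.

There is also a consequence for interpolation. Regard the rows of $W$ as functions on $n$ points. For $f\ge1$, an $f$-dominant set is a set of interpolation nodes for the first $k$ functions whose Lagrange functions are bounded by $f$. For each fixed $f$, the proof of Theorem 5.2 gives nested function spaces for which keeping this bound requires a superlinear number of node replacements.

Our results concern methods that pass through every rank. They give no lower bound on the work needed for a single prescribed $k$. The matrices are extremely ill conditioned and the constants in Theorem 5.2 are poor, so the results are consistent with the small interchange counts observed in [9].

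The order of $t_*(n,f)$ for fixed $f$ remains open. The exponent $2/3$ comes from Lemma 3.3, which forces order $1/w$ interchanges per rank and lets each one change $\pi_t$ by at most $1/w^2$. The induction can then use $w^3$ factors, for a total of order $w^2$ interchanges per rank. A better balance between these two quantities, in a matrix of order polynomial in $w$, would raise the exponent.

## REFERENCES

[1] M. Ajtai, J. Komlós, and E. Szemerédi, *Sorting in $c\log n$ parallel steps*, Combinatorica, 3 (1983), pp. 1–19.

[2] E. Arıkan, *Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels*, IEEE Trans. Inform. Theory, 55 (2009), pp. 3051–3073.

[3] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci., 74 (2008), pp. 97–114.

[4] P. A. Businger and G. H. Golub, *Linear least squares solutions by Householder transformations*, Numer. Math., 7 (1965), pp. 269–276.

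[5] T. F. Chan, *Rank revealing QR factorizations*, Linear Algebra Appl., 88/89 (1987), pp. 67–82.

[6] S. Chandrasekaran and I. C. F. Ipsen, *On rank-revealing factorisations*, SIAM J. Matrix Anal. Appl., 15 (1994), pp. 592–622.

[7] A. Damle, S. Glas, A. Townsend, and A. Yu, *How to reveal the rank of a matrix?*, arXiv:2405.04330, 2024.

[8] S. A. Goreinov, I. V. Oseledets, D. V. Savostyanov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, *How to find a good submatrix*, in Matrix Methods: Theory, Algorithms and Applications, World Scientific, 2010, pp. 247–256.

[9] M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996), pp. 848–869.

[10] V. Guruswami and P. Xia, *Polar codes: Speed of polarization and polynomial gap to capacity*, IEEE Trans. Inform. Theory, 61 (2015), pp. 3–16.

[11] Y. P. Hong and C.-T. Pan, *Rank-revealing QR factorizations and the singular value decomposition*, Math. Comp., 58 (1992), pp. 213–232.

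[12] I. C. F. Ipsen and A. K. Saibaba, *Revisiting column subset selection through the lens of submodularity*, arXiv:2607.13823, 2026.

[13] W. Kahan, *Numerical linear algebra*, Canad. Math. Bull., 9 (1966), pp. 757–801.

[14] T. Leighton and C. G. Plaxton, *Hypercubic sorting networks*, SIAM J. Comput., 27 (1998), pp. 1–47.

[15] A. W. Marcus, D. A. Spielman, and N. Srivastava, *Interlacing families IV: Bipartite Ramanujan graphs of all sizes*, SIAM J. Comput., 47 (2018), pp. 2488–2509.

[16] A. Osinsky and I. Kozyrev, *Subset selection for matrices by column exchange*, arXiv:2604.14418, 2026.

[17] D. P. Woodruff and S. Zhou, *Consistent low-rank approximation*, arXiv:2603.02148, 2026.
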